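# The exact sample complexity of approximating the entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many independent samples are needed to approximate the entropy of a distribution on $n$ elements within a factor $\gamma>1$, given that the entropy is at least $h$. Write $\alpha=1/\gamma^2$. Batu, Dasgupta, Kumar and Rubinfeld showed that $O(n^{(1+\eta)\alpha}\log n)$ samples suffice when $h=\Omega(\gamma/\eta)$, and P. Valiant showed that $n^{\alpha-o(1)}$ are necessary.

We determine the sample complexity up to a factor $1+o(1)$. For constant $\gamma$ and $h$, with entropy measured in nats, it is
$$(1+o(1))\,\frac{e^{\alpha-2}}{1-\alpha}\cdot\frac{(n/h)^{\alpha}}{(\alpha\ln n)^{2-\alpha}}.$$
Our general formula allows $h$ to range from an inverse polynomial in $n$ to within any constant of $\alpha\ln n$, where the problem becomes trivial. It also allows $\gamma$ to vary with $n$. The optimal algorithm runs in time linear in its sample size.

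Finally, we show that the formula breaks down below $h=n^{-1/(\gamma^2-1)+o(1)}$, where the complexity becomes $\Theta(h^{-1}\ln(1/h))$.

## 1 Introduction

The entropy of a source tells us how far its output can be compressed. When the source has a large alphabet and is available only through independent samples, an accurate estimate is expensive: small constant additive error on $n$ symbols takes $\Theta(n/\log n)$ samples [9]. An estimate within a constant factor is much cheaper.

Batu, Dasgupta, Kumar and Rubinfeld [1], who call this form of access a *generation oracle*, gave a $\gamma$-approximation using $O(n^{(1+\eta)/\gamma^2}\log n)$ samples for distributions of entropy $\Omega(\gamma/\eta)$. They also showed that some lower bound on the entropy must be assumed. P. Valiant [11] later proved that the exponent $1/\gamma^2$ cannot be lowered. These results leave open the order of growth of the sample complexity and its dependence on the promised entropy. We determine both, together with the leading constant.

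### 1.1 Our results

Let $m^*(n,\gamma,h)$ be the number of samples needed to $\gamma$-approximate the entropy when it is at least $h$, and let $\alpha=1/\gamma^2$. If $h\ge\alpha\ln n$, the answer $(\ln n)/\gamma$ is always correct and no samples are needed.

(1) THE SAMPLE COMPLEXITY: Fix $\gamma>1$ and $0<c<1/(\gamma^2-1)$. Let $n^{-c}\le h\le\alpha\ln n-\Omega(1)$. Define $w\in(0,1)$ by $w\ln(n/w)=\gamma^2h$, and put $\xi=\min\{1,\alpha\ln n-h\}$. Theorems 1 and 6 show that $m^*=(1+o(1))m_0$, where
$$m_0=\frac{\xi e^{-\xi}\;n^\alpha\,\max\big\{1,\ w^{-\alpha}(1-w)^{(1-\alpha)(1-w)/w}\big\}}{\alpha(1-\alpha)\,\ln(n/w)\,\ln(n^\alpha w^{1-\alpha})}.\tag{1}$$
Throughout this range, $m_0=\Theta\big((n\ln n/h)^\alpha/\ln^2n\big)$. The threshold is sharp: the best success probability passes from at most $1/2+o(1)$ to $1-o(1)$ as the sample size crosses $m_0$.

For example, take $\gamma=2$ and constant $h$. The earlier bounds were $n^{1/4-o(1)}$ and $O(n^{(1+\eta)/4}\log n)$, the latter for large $h$ with $\eta$ of order $1/h$. The answer is
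$$(2.62\ldots+o(1))\,\frac{(n/h)^{1/4}}{(\ln n)^{7/4}}.$$

The two logarithms in the denominator of (1) have different origins. As in additive estimation, $m$ samples allow us to estimate functions of the probabilities that vary on the scale $1/(m\ln m)$. In addition, a multiplicative approximation tolerates an error of order $\ln n$ in the value $\ln(1/p_i)$ assigned to an element at that scale. A function that spends all of this tolerance can be steeper at the origin by a factor of order $\ln n$. It can therefore touch $\ln(1/x)$ at a point of order $1/(m\ln m\ln n)$.

(2) VARYING APPROXIMATION FACTORS: For $1\le h\le\alpha\ln n-\Omega(1)$, the same formula holds whenever $\alpha(1-\alpha)\ln n\to\infty$. This covers all $\gamma$ between $1+\omega(1/\ln n)$ and $o(\sqrt{\ln n})$.

(3) VERY LOW ENTROPY: For fixed $\gamma$ and $h\le n^{-c}$ with $c>1/(\gamma^2-1)$, the complexity is $\Theta(h^{-1}\ln(1/h))$ (Theorem 10). Hence the restriction on $c$ in item (1) is best possible.

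For fixed $\gamma$, we leave open only the two transition windows $h=n^{-1/(\gamma^2-1)+o(1)}$ and $h=\alpha\ln n-o(1)$.

| Entropy promise | Lower bound | Upper bound |
|---|---|---|
| $h=\Omega(\gamma/\eta)$ (earlier work) | $n^{\alpha-o(1)}$ [11] | $O(n^{(1+\eta)\alpha}\log n)$ [1] |
| $n^{-c}\le h\le\alpha\ln n-\Omega(1)$, $c<\frac1{\gamma^2-1}$ | $(1-o(1))m_0$, Thm. 6 | $(1+o(1))m_0$, Thm. 1 |
| $h\le n^{-c}$, $c>\frac1{\gamma^2-1}$ | $\Omega(\frac1h\ln\frac1h)$, Thm. 10 | $O(\frac1h\ln\frac1h)$, Thm. 10 |

Table 1: Samples needed for a $\gamma$-approximation, for fixed $\gamma>1$.

### 1.2 Related work

To our knowledge, the bounds of [1, 11] are the best stated for this problem. See also the comparison in Gur, Hsieh and Subramanian [3], who study its quantum version.

For additive error, the optimal rates are due to Valiant and Valiant [9, 10], Wu and Yang [12], and Jiao, Venkat, Han and Weissman [5]. The closest additive result to ours is that of Han, Jiao and Weissman [4], who assume an *upper* bound $H$ on the entropy. They show that for small sample sizes $m$, the minimax error has order $\frac H{\ln n}\ln\frac{n\ln n}{mH\ln m}$. This exhibits the scale $n\ln n/H$ and the first of our two logarithms. However, a constant factor in this error can correspond to a polynomial factor in $m$.

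We use several ideas from earlier work.

- Averaging $\ln(1/p_i)$ over fresh samples is the combined-oracle algorithm of [1]. Estimating $\ln(1/p_i)$ by harmonic sums is also known; see [13].
- Replacing the target function by one with a good unbiased estimator is the method of [5, 10, 12]. Oscillating entire functions appear in the estimators of Orlitsky, Suresh and Wu [7], and complex analysis is applied to Poisson mixtures by Polyanskiy and Wu [8].
- Our lower bound uses independent size-biased weights and approximate normalization, as in [12].
- Our signed measure is modeled on that of [9], which lives on the zeros of a Laguerre polynomial and two extra points. We use the zeros of a sine. This gives weights like those in the classical interpolation proof of Bernstein's inequality [2, Ch. 11].

### 1.3 Organization

Section 2 fixes notation. Section 3 proves the matching upper and lower bounds. Section 4 treats distributions of very low entropy.

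## 2 Preliminaries

All logarithms are natural. Let $\phi(x)=x\ln(1/x)$, with $\phi(0)=0$. The entropy of a distribution $\mathbf p$ on $[n]$ is $H(\mathbf p)=\sum_i\phi(p_i)$, and $\mathcal D_h$ is the set of distributions with $H(\mathbf p)\ge h$. A *$\gamma$-approximation* is a number in $[H(\mathbf p)/\gamma,\gamma H(\mathbf p)]$. We write $m^*(n,\gamma,h)$ for the least number of samples from which some algorithm finds one with probability at least $3/4$, for every $\mathbf p\in\mathcal D_h$.

**Parameters.** Let $n\ge3$ and $0<h<\alpha\ln n$. Since $w\ln(n/w)$ increases on $(0,1]$, the number $w$ of Section 1.1 is well defined. With $\xi$ as there, put
$$\epsilon=1-\alpha,\qquad T=\alpha\ln(n/w)=h/w,\qquad S=\epsilon T,\qquad \ell=\ln(we^T).$$
We call $\gamma=\gamma(n)$ and $h=h(n)$ *admissible* if $\xi$ is bounded below by a positive constant and one of the following holds:

- (i) $\gamma$ is constant, and $h\ge n^{-c}$ for a constant $0<c<1/(\gamma^2-1)$;
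- (ii) $h\ge1$ and $\alpha\epsilon\ln n\to\infty$.

In case (i), $w\ge n^{-c-o(1)}$. Thus $T=\Theta(\ln n)$ and $\ell\ge(\alpha-\epsilon c-o(1))\ln n$, where $\alpha-\epsilon c>0$. In case (ii), $w\ge1/T$. So in both cases, for large $n$,
$$S\to\infty,\qquad \Omega(T)\le\ell\le T,\qquad e^{-T}\le w\le h.\tag{2}$$

Until Section 4, the parameters are admissible and $n$ is sufficiently large. Asymptotic notation is uniform in $\mathbf p$. It may depend on the admissible sequence and, except in $O(\eta)$, on a small constant $\eta$ fixed below.

**Two auxiliary functions.** For $0<W\le1$, define
$$\Phi(W)=W\ln\frac nW+\phi(1-W),\qquad \rho(W)=\alpha\ln\frac nW-\epsilon\,\frac{\phi(1-W)}W.$$
At $W=0$ we read $\Phi(W)$ and $W\rho(W)$ as $0$. The function
$$\frac{\phi(1-W)}W=1-\sum_{j\ge1}\frac{W^j}{j(j+1)}$$
is concave and decreases from $1$ to $0$. Hence $\rho$ is convex, $\Phi(W)\le W\ln(en/W)$, and
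$$\alpha\Phi(W)=W\rho(W)+\phi(1-W),\tag{3}$$
$$\rho(W)\le\rho(W')+\ln(W'/W)\qquad\text{for }W\le W'.\tag{4}$$
Let $\rho^*=\max_{w\le W\le1}\rho(W)=\max\{\rho(w),\rho(1)\}$. Then $T-1\le\rho^*\le T$, and (1) reads
$$m_0=\frac{\xi\,e^{\rho^*-\xi}}{S\ell}.$$
In particular, every $m=\Theta(m_0)$ satisfies
$$T^{-3}e^T\le m\le e^T,\qquad T^{-3}e^\ell\le mw\le e^\ell.\tag{5}$$

**Poisson variables.** In a sample of size $\mathrm{Poi}(m)$ from $\mathbf p$, the counts $N_i\sim\mathrm{Poi}(mp_i)$ are independent. For $N\sim\mathrm{Poi}(\lambda)$, a polynomially bounded sequence $a$, and an integer $j\ge1$,
$$\mathrm E[Na(N-1)]=\lambda\mathrm E[a(N)],\quad \tfrac{d}{d\lambda}\mathrm E[a(N)]=\mathrm E[a(N+1)-a(N)],\quad \mathrm E[(N+1)^{-j}]\le\frac{j!}{\lambda^{j}}.\tag{6}$$
We also use the Poisson Poincaré inequality [6, Ch. 18]. If $U$ is a square-integrable function of independent $N_i\sim\mathrm{Poi}(\lambda_i)$, and $D_iU$ is its increment when $N_i$ grows by one, then $\mathrm{Var}[U]\le\sum_i\lambda_i\mathrm E[(D_iU)^2]$.

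## 3 The generation oracle model

### 3.1 Upper bound

**Theorem 1** *Let $\gamma,h$ be admissible and fix $\delta>0$. There is an algorithm that takes at most $(1+\delta)m_0$ samples and, for every $\mathbf p\in\mathcal D_h$, outputs a $\gamma$-approximation to $H(\mathbf p)$ with probability $1-o(1)$.*

We replace $\ln(1/x)$ by a function $G(x)$ that lies below it and is as large as possible at $0$. Section 3.1.1 constructs $G$ and compares $\sum_ip_iG(p_i)$ with the entropy. Section 3.1.2 estimates this sum from samples. Section 3.1.3 states the algorithm and proves the theorem.

Fix $0<\eta<1/10$, and set
$$L=(1-\eta)\ell,\qquad A=\frac{(1-3\eta)S}{\xi},\qquad R=\rho^*+1-\xi+3\eta,\qquad m=\frac{e^{R-1}}{AL}.$$
Then $m=(1+O(\eta))m_0$.

#### 3.1.1 Approximating the entropy from below

Consider the entire function
$$k(\lambda)=e^{-\lambda/T}\,\frac{\sin^2\sqrt{L\lambda}}{L\lambda}.$$
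For $\lambda\ge0$ and $y=L\lambda$, the inequality $\sin^2\sqrt y\ge y-y^2/3$ gives the left side of
$$\max\{0,1-y\}\le k(\lambda)\le e^{-\lambda/T}\min\{1,1/y\}.\tag{7}$$
For $0\le x\le1$, define
$$G_0(x)=\int_{mx}^m\frac{1-k(t)}t\,dt,\qquad b=R-G_0(0),\qquad G(x)=G_0(x)+k(mx)\,(b-ALmx).$$
Splitting the integral at $1/L$ and using (7) shows that $|G_0(0)-\ln(Lm)|\le1$. Since $R=\ln(eALm)$, we get $0<\ln A\le b\le\ln A+2$.

Let $x_1=1/(S^2Lm)$ and $x_2=3T^2/m$.

**Lemma 2** *For $0<x\le1$:*

1. *$G(x)\le\ln(1/x)$.*
2. *If $x\le x_1$, then $G(x)\ge R-O(1/S)$.*
3. *If $x_1<x\le x_2$, then $G(x)\ge\ln(1/x)-(1/\xi-2\eta)S$.*
4. *If $x>x_2$, then $G(x)\ge\ln(1/x)-e^{-2T}$.*

*Proof.* Put $\lambda=mx$ and $y=L\lambda$. If $Ay\ge b$, then $G(x)\le G_0(x)\le\ln(1/x)$. Otherwise, since $0\le k\le1$,
$$G(x)\le G_0(0)+b-Ay=\ln(1/x)+1+\ln(Ay)-Ay\le\ln(1/x).$$
This proves part 1. By (7), $G(x)\ge R-(1+b+A)y$, which gives part 2 because there $y\le S^{-2}$.

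If $y>S^{-2}$, then (7) and $b>0$ give
$$\ln(1/x)-G(x)\le\int_\lambda^\infty\frac{k(t)}t\,dt+Ayk(\lambda)\le e^{-\lambda/T}(1+2\ln S+A).$$
The last factor is at most $(1/\xi-2\eta)S$, which proves part 3. Part 4 follows because there $e^{-\lambda/T}\le e^{-3T}$. ■

Write $H=H(\mathbf p)$, $F=\sum_ip_iG(p_i)$ and $v=\sum_ip_i(1-p_i)$. The quantity $v$ will control the variance of our estimator.

**Lemma 3** *Every $\mathbf p$ satisfies $F\le H$ and $v=O(\max\{F,h\})$. If $H\ge\gamma^2h$, then $F\ge\big(1+\frac\eta{2T}\big)\alpha H$.*

*Proof.* The bound $F\le H$ follows from part 1 of Lemma 2. Define
$$W=\sum_{p_i\le x_1}p_i,\qquad V=\sum_{x_1<p_i\le x_2}p_i,\qquad X=\sum_{p_i>x_1}p_i\ln\frac{1-W}{p_i}.$$
Every term of $X$ is nonnegative. The elements with $p_i>x_1$ contribute exactly $\phi(1-W)+X$ to the entropy. By concavity, the others contribute at most $W\ln(n/W)$. Thus
$$H\le\Phi(W)+X.\tag{8}$$
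Lemma 2 gives
$$F\ge W(R-o(1))+\phi(1-W)+X-(1-2\eta)SV-(1/\xi-1)SV-e^{-2T}.$$

We bound the two terms involving $V$. If $1-W\ge T^{-2}$, then $X\ge V\ln(T^{-2}/x_2)=(1-o(1))TV$ by (5). If $1-W<T^{-2}$, then $SV\le1/T\le2W/T$. In either case,
$$(1-2\eta)SV\le(1-\eta)\epsilon X+o(1)W.$$

The second term vanishes if $\xi=1$. Suppose that $\xi<1$ and $H\ge\gamma^2h=\ln n-\xi/\alpha$. From $\gamma^2h\le w\ln n+1$ we get $w=1-o(1)$, and so $T=\alpha\ln n+o(1)$. We have $H\le W\ln(n/W)+(1-W)\ln(1/x_1)$, where $\ln(1/x_1)=T+O(\ln S)$. Using $\phi(W)\le1-W$, we obtain
$$\xi\ge\alpha(\ln n-H)\ge\alpha(1-W)(\ln(nx_1)-1)=(1-W)(S-O(\ln S)).$$
Hence $W=1-o(1)$ and $SV\le\xi+o(1)$. It follows that $(1/\xi-1)SV\le(1-\xi+o(1))W$.

So whenever $\xi=1$ or $H\ge\gamma^2h$,
$$F\ge W(\rho^*+2.5\eta)+\phi(1-W)+(\alpha+\eta\epsilon)X-e^{-2T}.\tag{9}$$

We can now bound $v$. If $\xi<1$, then $v\le1\le h$. If $\xi=1$, we use $1-x\le\ln(1/x)$ to get $v\le W+\phi(1-W)+X$. Since $\alpha+\eta\epsilon\ge\eta$, (9) and (2) give $\eta v\le F+h$.

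Finally, let $H\ge\gamma^2h$. By (3), (8) and (9),
$$F-\alpha H\ge W(\rho^*+2.5\eta-\rho(W))+\eta\epsilon X-o(w).$$

*Case 1: $W\ge(1-\eta)w$.* By (4) and the definition of $\rho^*$, we have $\rho(W)\le\rho^*+1.1\eta$. Thus $F-\alpha H\ge\eta(W+\epsilon X)$. By (8), $\alpha H\le(T+2)W+X\le2T(W+\epsilon X)$, and the claim follows.

*Case 2: $W<(1-\eta)w$.* Here
$$\Phi(W)\le(1-\eta)w(\ln(n/w)+2)\le(1-\eta/2)H,$$
so $X\ge\eta H/2$ by (8). By (4), $W(\rho(W)-\rho^*)\le W\ln(w/W)\le w$. Since $w\le H/T$,
$$F-\alpha H\ge\eta^2\epsilon H/2-2w\ge(\eta^2S/2-2)H/T\ge H/T.\qquad■$$

#### 3.1.2 Estimating the approximation from samples

Define $u(j)$ by $e^zk(z)=\sum_{j\ge0}u(j)z^j/j!$, and put $u(-1)=0$. Then $u(0)=1$ and $\mathrm E[u(\mathrm{Poi}(\lambda))]=k(\lambda)$. Explicitly,
$$u(j)=\sum_{i=0}^j\frac{j!}{(j-i)!}\Big(1-\frac1T\Big)^{j-i}\frac{2(-4L)^i}{(2i+2)!}.$$
The leading constant in Theorem 1 depends on the exact exponent $L/2$ in the next lemma.

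**Lemma 4** *For $j\ge0$, we have $|u(j)|\le e^2\sqrt{j+1}\;e^{L/2-j/T}$.*

*Proof.* Let $\kappa=1-1/T$, $z=\zeta^2$ and $y=|\operatorname{Im}\zeta|$, so that $\operatorname{Re}z=|z|-2y^2$. Every complex $t$ satisfies $|\sin t/t|\le e^{|\operatorname{Im}t|}$. Therefore
$$|e^zk(z)|\le\exp\big(\kappa|z|-2\kappa y^2+2\sqrt L\,y\big)\le\exp\Big(\kappa|z|+\frac L{2\kappa}\Big)\le e^{\kappa|z|+L/2+1},$$
where the last step uses $L\le T$. For $j\ge1$, apply Cauchy's estimate on $|z|=j/\kappa$ and use $j!\le e\sqrt j\,(j/e)^j$. ■

For integers $0\le j\le N$, define
$$g(j,N)=\sum_{i=j+1}^N\frac{1-u(i)}i+b\,u(j)-AL\,j\,u(j-1).$$
Take $N\sim\mathrm{Poi}(m)$ samples, with counts $N_i$. Then take $m'=\lceil\eta m\rceil$ further samples $I_1,\dots,I_{m'}$, and set
$$\hat F=\frac1{m'}\sum_{s=1}^{m'}g(N_{I_s},N).$$

**Lemma 5** *$\mathrm E[\hat F]=F$ and $\mathrm{Var}[\hat F]\le T^{O(1)}e^L(v+h)/m$.*

*Proof.* Let $\Psi(j)=\sum_{i=1}^j(1-u(i))/i$. By (6) and $u(0)=1$, the derivative of $\mathrm E[\Psi(\mathrm{Poi}(\lambda))]$ is $(1-k(\lambda))/\lambda$. Hence $\mathrm E[\Psi(N)-\Psi(N_i)]=G_0(p_i)$. Also $\mathrm E[N_iu(N_i-1)]=mp_ik(mp_i)$. So $g_i=g(N_i,N)$ has mean $G(p_i)$, and $\mathrm E[\hat F]=F$.

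Conditioning on the first sample gives
$$\mathrm{Var}[\hat F]\le\frac1{m'}\sum_ip_i\mathrm E[g_i^2]+\mathrm{Var}\Big[\sum_ip_ig_i\Big].\tag{10}$$
Let $\mathsf H_j$ be the $j$-th harmonic number. Write $g_i=Z_i+r(N)+t(N_i)$, where
$$Z_i=\mathsf H_N-\mathsf H_{N_i},\qquad r(j)=\sum_{i>j}\frac{u(i)}i,\qquad t(j)=-r(j)+bu(j)-ALju(j-1).$$
Up to a factor of $3$, it suffices to bound the right side of (10) for each of the three parts.

*The parts $r$ and $t$.* By Lemma 4, both $r(j)^2$ and $t(j)^2$ are at most $Be^{-j/T}$, where $B=T^{O(1)}e^L$. Moreover, $\mathrm E[e^{-\mathrm{Poi}(\lambda)/T}]\le e^{-\lambda/(2T)}$. Thus $r$ contributes at most $2Be^{-m/(2T)}$. By independence of the counts, $t$ contributes at most
$$O\Big(\frac Bm\Big)\sum_ip_i(1+mp_i)e^{-mp_i/(2T)}\le O\Big(\frac{BT}m\Big)\sum_ip_ie^{-mp_i/(4T)}\le O\Big(\frac{BT}m\Big)\big(2v+e^{-m/(8T)}\big).$$
The last step separates $p_i\le1/2$ from $p_i>1/2$. By (2) and (5), $me^{-m/(8T)}\le h$, so both contributions are within the claimed bound.

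*The part $Z_i$.* Since $\mathsf H_j/j$ decreases, $0\le Z_i\le(1-N_i/N)\mathsf H_N$ when $N\ge1$. Conditioning on $N$, we get
$$\mathrm E[Z_i^2]\le(1-p_i)\mathrm E[\mathsf H_N^2]=O(T^2)(1-p_i).$$
So the first term of (10) is $O(T^2v/m)$.

For the second term, let $U=\sum_ip_iZ_i$. Then
$$D_iU=\frac1{N+1}-\frac{p_i}{N_i+1}=\frac{1-p_i}{N_i+1}-\frac{N-N_i}{(N+1)(N_i+1)}.$$
If $p_i\le1/2$, the first expression and (6) give $\mathrm E[(D_iU)^2]\le4/m^2$. If $p_i>1/2$, we use the second expression, together with $N\ge N_i$ and the independence of $N_i$ and $N-N_i\sim\mathrm{Poi}(m(1-p_i))$. This gives
$$\mathrm E[(D_iU)^2]=O\Big(\frac{(1-p_i)^2}{m^2}+\frac{m^2(1-p_i)^2+m(1-p_i)}{m^4}\Big).$$
In both cases the bound is $O((1-p_i)/m^2)$. The Poincaré inequality now gives $\mathrm{Var}[U]=O(v/m)$. ■

#### 3.1.3 Putting it together

**Algorithm EstimateEntropy$(\gamma,h,\eta)$**

1. Draw $N\sim\mathrm{Poi}(m)$. If $N>(1+\eta)m$, output $0$ and stop.
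2. Take $N$ samples and record the counts $N_i$.
3. Take $\lceil\eta m\rceil$ further samples and compute $\hat F$.
4. Output $\gamma Y$, where $Y=\max\{h,(1-T^{-2})\hat F\}$.

*Proof.* (of Theorem 1) The algorithm takes at most $(1+O(\eta))m_0$ samples, which is at most $(1+\delta)m_0$ for small $\eta$. It stops in Step 1 with probability $o(1)$, so we may analyze it without that test.

By Lemmas 3 and 5, together with (2) and (5),
$$\mathrm{Var}[\hat F]\le T^{O(1)}e^{-\eta\ell}\,w\max\{F,h\}\le e^{-\Omega(T)}\max\{F,h\}^2.$$
By Chebyshev's inequality, $|\hat F-F|\le\frac12T^{-2}\max\{F,h\}$ with probability $1-o(1)$. On this event, $Y\le\max\{F,h\}\le H$.

If $H\le\gamma^2h$, then $Y\ge h\ge\alpha H$. Otherwise, Lemma 3 gives $F\ge h$ and
$$Y\ge(1-T^{-2})^2\Big(1+\frac\eta{2T}\Big)\alpha H\ge\alpha H.$$
Thus $H/\gamma\le\gamma Y\le\gamma H$. ■

The algorithm can be made to run in linear time. By Lemma 4, replacing $u(j)$ by $0$ for $j>T^3$ changes $\hat F$ by at most $e^{-\Omega(T^2)}=o(h/T^2)$, which the proof tolerates. Given the constants, which do not depend on the data, the remaining coefficients take $T^{O(1)}$ arithmetic operations. With a table of $\Psi$ and hashed counts, the expected total is $O(m)$ operations.

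### 3.2 Lower bound

**Theorem 6** *Let $\gamma,h$ be admissible and fix $0<\delta<1$. For every algorithm that takes at most $(1-\delta)m_0$ samples, there is a $\mathbf p\in\mathcal D_h$ on which it outputs a $\gamma$-approximation with probability at most $1/2+o(1)$.*

We construct two random distributions, each with one element of mass about $1-W$. The first spreads nearly all of the remaining mass as thinly as possible. The second puts nearly all of it on elements of a larger probability $a_1$. A fraction of order $1/S$ of that mass is placed so as to hide the difference.

Fix a constant $\eta>0$ with $\eta<\xi/10$. Let $W=(1+\eta)w$ if this is less than $1$ and $\rho(w)>\rho(1)$. Otherwise let $W=1$. By (4), $\rho^*-\eta\le\rho(W)\le\rho^*$. Consequently,
$$T-2\le\alpha\ln(n/W)\le T,\qquad \ln(W/w)=o(T),\qquad \alpha\Phi(W)-\xi W\ge h.\tag{11}$$
The second claim follows from the first in case (i), and from $w\ge1/T$ in case (ii). The third holds by the definition of $\xi$ when $W=1$. When $W<1$, its left side is at least $(1+\eta)w(T-3)\ge h$.

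For this subsection, set
$$L=(1+\eta)\ell,\qquad \theta=\frac{\xi-2\eta}S,\qquad a_0=\frac W{n-1},\qquad a_1=e^{-\rho(W)+\xi-\eta},\qquad m=\frac\theta{La_1}.$$
Then $|m/m_0-1|=O(\eta)$. By (11),
$$\alpha\ln(a_1/a_0)=\alpha\epsilon\ln(n/W)+O(1)=S+O(1).\tag{12}$$
Put $\tau_s=ma_s$ for $s\in\{0,1\}$. Then $L\tau_1=\theta\to0$, and $\tau_0=o(\tau_1)$ by (12).

#### 3.2.1 Two nearly identical Poisson mixtures

Let $f_j(z)=e^{-z}z^j/j!$.

**Lemma 7** *There are finitely supported probability measures $\mu_0,\mu_1$, with $\mu_s$ supported on $\{\tau_s\}\cup(\tau_1,L^2]$, such that:*

1. *$\mu_0((\tau_1,\infty))\le(1+o(1))\theta$;*
2. *$\int_{\lambda>\tau_1}\ln(\lambda/\tau_1)\,d\mu_s(\lambda)=o(1)$ for $s=0,1$;*
3. *$\sum_{j\ge0}\big|\int f_j\,d(\mu_0-\mu_1)\big|=O(e^{-L/2})$.*

*Proof.* Define
$$\sigma(z)=\frac{\sin(2\sqrt{Lz})}{2\sqrt{Lz}},\qquad Q(z)=\frac{(\tau_1-\tau_0)\,e^{-z/L}}{(z-\tau_0)(z-\tau_1)\,\sigma(z)}.$$
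The function $\sigma$ is entire. Its zeros are $\lambda_j=\pi^2j^2/(4L)$ for $j\ge1$, and $\sigma'(\lambda_j)=(-1)^j/(2\lambda_j)$. Note that $\lambda_j/\tau_1=\pi^2j^2/(4\theta)$. So $Q$ has simple poles at $\tau_0$, $\tau_1$ and each $\lambda_j$, with respective residues
$$-1+o(1),\qquad 1+o(1),\qquad (-1)^j(1+o(1))\frac{8\theta}{\pi^2j^2}\,e^{-\lambda_j/L},\tag{13}$$
uniformly in $j$. Let $\nu$ be the finite signed measure that gives each pole its residue.

Choose signs so that $f=\sum_j\pm f_j$ satisfies $\int f\,d\nu=\sum_j|\int f_j\,d\nu|$. The function $f$ is entire, and for $z=\zeta^2$,
$$|f(z)|\le e^{|z|-\operatorname{Re}z}=e^{2(\operatorname{Im}\zeta)^2}.$$
We integrate $Qf$ around the region
$$\{\zeta^2:\ |\operatorname{Re}\zeta|\le t,\ |\operatorname{Im}\zeta|\le\sqrt L/2\},$$
letting $2\sqrt L\,t$ tend to infinity through odd multiples of $\pi/2$. The boundary of this region is the image of the top and right sides of the rectangle in the $\zeta$-plane. On both sides,
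$$|f|\le e^{L/2},\qquad |e^{-z/L}|\le e^{1/4},\qquad |z-\tau_s|\ge|\zeta|^2/2.$$
Since $|dz|=2|\zeta|\,|d\zeta|$,
$$|Q(z)f(z)\,dz|=O\Big(\frac{\sqrt L\,e^{L/2}}{|\sin(2\sqrt L\zeta)|}\Big)\frac{|d\zeta|}{|\zeta|^2}.$$
On the right side, $|\sin(2\sqrt L\zeta)|\ge1$, so its contribution vanishes as $t\to\infty$. On the top side, $|\sin(2\sqrt L\zeta)|\ge\sinh L$ and $\int|d\zeta|/|\zeta|^2\le2\pi/\sqrt L$. The residue theorem therefore gives
$$\sum_j\Big|\int f_j\,d\nu\Big|=O(e^{-L/2}).\tag{14}$$

Delete the atoms of $\nu$ beyond $L^2$. By (13), their total absolute mass is $O(e^{-L})$, so (14) still holds. The positive and negative parts of $\nu$ each have mass $1+o(1)$. Since $\sum_jf_j=1$, (14) shows that these masses differ by $O(e^{-L/2})$. Let $\mu_1$ be the normalized positive part and $\mu_0$ the normalized negative part. Then part 3 holds.

Apart from $\tau_0$, the atoms of $\mu_0$ are points $\lambda_j$ with $j$ odd. So part 1 follows from (13) and $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$. The integral in part 2 is at most $O(\theta)\sum_jj^{-2}\ln(\pi^2j^2/(4\theta))=o(1)$. ■

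#### 3.2.2 The hard distributions

Let $J=\lceil L^3\rceil$, and define
$$\tilde\mu_s=(1-L^{-2})\mu_s+L^{-2}\,\mathrm{Unif}\{1,\dots,J\}.$$
Parts 1–3 of Lemma 7 also hold for these measures, because $L^{-2}=o(\theta)$ and $L^{-2}\ln(J/\tau_1)=o(1)$.

Under hypothesis $s\in\{0,1\}$, draw $z_1,\dots,z_{n-1}$ independently as follows. For each atom $\lambda$ of $\tilde\mu_s$, let $z_i=\lambda/m$ with probability $\tau_0\tilde\mu_s(\{\lambda\})/\lambda$. With the remaining probability, let $z_i=0$. This is possible because every atom is at least $\tau_0$.

Put $z_n=1-W$, $Z=\sum_iz_i$ and $p_i=z_i/Z$. (If $Z=0$, choose $\mathbf p$ arbitrarily.) Since $\mathrm E[z_i]=a_0$ for $i<n$, we have $\mathrm E[Z]=1$.

**Lemma 8** *With probability $1-o(1)$, we have $Z=1+o(1)$ and*
$$\begin{aligned}\alpha H(\mathbf p)&\ge\alpha\Phi(W)-\xi W+(2\eta-o(1))W&&\text{if }s=0,\\ H(\mathbf p)&=\alpha\Phi(W)-\xi W+(\eta+o(1))W&&\text{if }s=1.\end{aligned}$$

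*Proof.* Let $K=\sum_{i\le n}\phi(z_i)$. Then
$$\mathrm E[K]=\phi(1-W)+W\int\ln(m/\lambda)\,d\tilde\mu_s(\lambda).$$
For $s=1$, part 2 of Lemma 7 shows that the integral equals $\ln(1/a_1)-o(1)=\rho(W)-\xi+\eta-o(1)$.

For $s=0$, let $\theta'=\tilde\mu_0((\tau_1,\infty))$. The integral equals $\ln(1/a_0)-\theta'\ln(a_1/a_0)-o(1)$. By part 1 and (12), $\alpha$ times this is at least $\alpha\ln(n/W)-\xi+2\eta-o(1)$.

Together with (3), this proves both claims with $\mathrm E[K]$ in place of $H(\mathbf p)$.

Next, $z_i\le J/m$ for $i<n$, and $x\ln^2x$ increases on $(0,J/m]$. So $\mathrm{Var}[Z]$ and $\mathrm{Var}[K]$ are both at most $W(J/m)\ln^2m$. By (2) and (5), this is at most $W^2e^{-\Omega(T)}$. With probability $1-o(1)$, therefore, $Z$ and $K$ are within $WT^{-3}$ of their means.

Finally, $H(\mathbf p)=K/Z+\ln Z$. We have $\alpha\mathrm E[K]=O(WT)$ for $s=0$ and $\mathrm E[K]=O(WT)$ for $s=1$. So replacing $\mathrm E[K]$ by $H(\mathbf p)$ changes the left side of each claim by $o(W)$. ■

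Given $z_1,\dots,z_n$, draw independent counts $N_i\sim\mathrm{Poi}(mz_i)$.

**Lemma 9** *The laws of $(N_1,\dots,N_n)$ under the two hypotheses have total variation distance $o(1)$.*

*Proof.* Under each hypothesis the counts are independent, and the law of $N_n$ is the same under both. For $i<n$, the law $P_s$ of $N_i$ satisfies
$$P_s(j)=\frac{\tau_0}j\int f_{j-1}\,d\tilde\mu_s\qquad(j\ge1).$$
By part 3 of Lemma 7, $\sum_{j\ge0}|P_0(j)-P_1(j)|=O(\tau_0e^{-L/2})$.

For $0\le j\le J$, we have $P_s(j)\ge\tau_0L^{-O(1)}$. For $j=0$ this follows from $P_s(0)\ge1-\tau_0$. For $j\ge1$ it follows from the atom of $\tilde\mu_s$ at $j$, since $f_{j-1}(j)\ge1/(e\sqrt j)$.

The uniform component cancels in $P_0-P_1$, so
$$\sum_{j>J}|P_0(j)-P_1(j)|\le2\tau_0\Pr[\mathrm{Poi}(L^2)\ge J]\le2\tau_0e^{L^2}2^{-J}\le\tau_0e^{-L}.$$
Hence the squared Hellinger distance satisfies
$$\sum_j\big(\sqrt{P_0(j)}-\sqrt{P_1(j)}\big)^2\le\sum_{j\le J}\frac{(P_0(j)-P_1(j))^2}{P_0(j)}+\tau_0e^{-L}\le\tau_0L^{O(1)}e^{-L}.$$
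This quantity is subadditive over independent coordinates, and its square root bounds the total variation distance. By (5) and (11), $(n-1)\tau_0=mW\le e^{\ell+o(T)}$. The sum over all coordinates is thus at most $e^{-\eta\ell+o(T)}=o(1)$. ■

*Proof.* (of Theorem 6) Choose $\eta$ so small that $(1-\delta)m_0\le(1-\eta)m$. Suppose an algorithm takes at most $(1-\eta)m$ samples and succeeds with probability at least $q$ on every member of $\mathcal D_h$.

Given the counts, list $N_i$ copies of each $i$ in uniformly random order. Conditional on $z_1,\dots,z_n$, this is a sequence of $\mathrm{Poi}(mZ)$ independent samples from $\mathbf p$. With probability $1-o(1)$, it is long enough to run the algorithm.

Put $t^*=\alpha\Phi(W)-\xi W+\frac32\eta W$. By Lemma 8 and (11), with probability $1-o(1)$ we have $\mathbf p\in\mathcal D_h$, and also $\alpha H(\mathbf p)>t^*$ if $s=0$ and $H(\mathbf p)<t^*$ if $s=1$. A correct output then exceeds $\gamma t^*$ exactly when $s=0$.

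We obtain a test that is correct with probability at least $q-o(1)$ under each hypothesis. Lemma 9 gives $2q\le1+o(1)$. ■

## 4 Distributions of very low entropy

When $h$ is small enough, the main cost is finding any element other than the most likely one.

**Theorem 10** *Fix $\gamma>1$ and $c>1/(\gamma^2-1)$. For sufficiently large $n$ and $0<h\le n^{-c}$, we have $m^*(n,\gamma,h)=\Theta(h^{-1}\ln(1/h))$.*

*Proof.* For the lower bound, let $x=2h/\ln(1/h)$ and $x'=2\gamma^2x$. The distributions $\langle1-x,x,0,\dots,0\rangle$ and $\langle1-x',x',0,\dots,0\rangle$ have entropies $(2+o(1))h$ and $(4\gamma^2+o(1))h$. Both lie in $\mathcal D_h$, and no number is a $\gamma$-approximation for both. With at most $1/(10x')$ samples, each produces only the first element with probability at least $9/10$. So no algorithm with that many samples succeeds on both with probability $3/4$.

For the upper bound, let $q=1-\max_ip_i$. Then
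$$\max\{q,\phi(q)\}\le H(\mathbf p)\le q\ln(en/q).\tag{15}$$
Since $\ln n=O(\ln(1/h))$, every $\mathbf p\in\mathcal D_h$ has $q=\Omega(h/\ln(1/h))$.

Fix $c'$ with $1/(\gamma^2-1)<c'<c$, and then $\eta>0$ with $(1-4\eta)\gamma^2>1+1/c'$. Take $M=\lceil Ch^{-1}\ln(1/h)\rceil$ samples, and let $\hat q$ be one minus the largest empirical frequency. For a large constant $C$, the following holds with probability at least $9/10$.

- If $q\le1/4$, then $|\hat q-q|\le\eta q$. This is Chebyshev's inequality for the number of samples that differ from the most likely element.
- If $q>1/4$, then $\hat q\ge1/8$. This holds because the empirical distribution has expected squared $L_2$ error at most $1/M$.

Assume this event. If $\hat q\le n^{-c'}$, output $\gamma Y$ with $Y=(1-2\eta)\phi(\hat q)$. In this case $q\le2n^{-c'}$, and so $(1-4\eta)\phi(q)\le Y\le\phi(q)$. By (15),
$$\phi(q)\le H(\mathbf p)\le(1+1/c'+o(1))\phi(q).$$
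Hence $\alpha H(\mathbf p)\le Y\le H(\mathbf p)$, and the output is correct.

If $\hat q>n^{-c'}$, then $H(\mathbf p)\ge q\ge n^{-c'}/2$. Run the algorithm of Theorem 1 on fresh samples, with this entropy promise and the factor $\gamma'=\sqrt{1+1/c}<\gamma$. These parameters are admissible because $c'<c=1/(\gamma'^2-1)$. The algorithm succeeds with probability $1-o(1)$. By (5), it takes at most $n^{(1+c')c/(1+c)+o(1)}=o(1/h)$ samples. ■
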